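\documentclass[leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\dn}{\partial_\nu}
\newcommand{\Rea}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\title{Back-and-forth identification of distributed wave sources:\\
minimal observation time and convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify the factor $q$ of a source $R(t,x)q(x)$ in the Dirichlet wave equation on a smooth bounded domain, with zero initial state, from the normal derivative on an open part of the boundary during a time $T$. We design a back-and-forth observer which does not differentiate the measurement and which converges whenever the source is identifiable. The convergence is geometric, in a norm of $H^{-1}$ type, if moreover $R$ is $C^3$, $R(0,\cdot)$ does not vanish, and waves are exactly observable in a time less than $2T$ from a compact subset of the observed part. If $R=\lambda(t)$ is any nonzero integrable function, we obtain for smoother sources a logarithmic rate, optimal in general, for every observation set and every $T$ greater than the minimal time. For the string studied by Chapouly and Mirrahimi our observer converges geometrically for $T\ge1$. Theirs was designed for $T\ge2$. For $T>2$ and a nonzero forcing frequency, we show that its worst $H^1$ error on $H^2\cap H^1_0$ sources after $n$ cycles is of exact order $n^{-1/4}$.
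\end{abstract}

\noindent{\bf Key words.} Asymptotic observers, wave equation, inverse source problems.

\noindent{\bf AMS subject classifications.} 35R30, 35L05, 93B53.

\section{Introduction}

The back-and-forth method of Auroux and Blum \cite{AB} extracts an unknown state from a record of finite length by running two observers in turn, one in each direction of time. Ramdani, Tucsnak and Weiss \cite{RTW} proved its geometric convergence for exactly observable conservative systems. Without exact observability, Haine \cite{H14} showed that it recovers the observable part of the initial state.

Chapouly and Mirrahimi \cite{CM} adapted the method to a source $q(x)\cos(\omega t)$ acting on a string of length one, observed at one end. Their main theorem gives convergence in $H^1$, with no rate, for $q\in H^2\cap H^1_0$ and $T\ge 2$. They also treat higher dimensions under the geometric control condition in time $T$.

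Here we allow any amplitude and any observation set. Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded connected open set with smooth boundary $\Gamma$. Let $\Gamma_0\subset\Gamma$ be open and nonempty, and put $\Sigma_0=(0,T)\times\Gamma_0$. For a known $R\in L^1(0,T;L^\infty(\Omega))$ and an unknown $q\in L^2(\Omega)$, the system is
\begin{equation}\label{plant}
\left\{\begin{array}{l}
u_{tt}-\Delta u=R(t,x)q(x)\quad\text{in }(0,T)\times\Omega,\\
u=0\quad\text{on }(0,T)\times\Gamma,\\
u(0)=u_t(0)=0,\\
y=\dn u\quad\text{on }\Sigma_0.
\end{array}\right.
\end{equation}
We call it \emph{identifiable} if $y=0$ implies $q=0$. Let $d(x)$ be the distance from $x$ to $\Gamma_0$ along paths in $\overline\Omega$, and let $L=\max_{\overline\Omega} d$. A \emph{free wave} is a solution of $w_{tt}=\Delta w$ in $\mathbb R\times\Omega$ which vanishes on $\Gamma$. One of our results uses the following condition.

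\medskip
\noindent{\bf (O)} There are $T'<T$, a compact set $K\subset\Gamma_0$ and $C>0$ such that all free waves of finite energy satisfy
$$\int_\Omega\big(|\nabla w(0)|^2+|w_t(0)|^2\big)\le C\int_{-T'}^{T'}\!\int_K|\dn w|^2 .$$
By \cite{BLR}, it holds when rays have no contact of infinite order with $\Gamma$ and an open set with closure in $\Gamma_0$ satisfies the geometric control condition in a time less than $2T$. Our results can be summarized as follows.

\begin{claim}\label{claim}
There is a family of back-and-forth observers, differing only in the norm chosen for the source, whose estimates $\hat q_n$ after $n$ cycles have the following properties.
\begin{itemize}
\item[(i)] If \eqref{plant} is identifiable, then $\hat q_n\to q$ in $L^2(\Omega)$. The same holds in $H^1_0(\Omega)$ for $q\in H^1_0(\Omega)$. For a nonzero $R=\lambda(t)\in L^1(0,T)$, with $t_0=\min\operatorname{supp}\lambda$, identifiability means exactly $T\ge t_0+L$.
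\item[(ii)] If \eqref{plant} is identifiable, {\rm(O)} holds, $R\in C^3([0,T]\times\overline\Omega)$ and $R(0,\cdot)$ has no zero in $\overline\Omega$, the convergence is geometric in a norm of $H^{-1}$ type. The error due to $L^2$ noise is then at most proportional to the noise level, uniformly in $n$.
\item[(iii)] If $R=\lambda(t)$ is as in (i) and $T>t_0+L$, the $L^2$ error is $O((\log n)^{-s})$ for $q$ in the domain of the power $s/2>0$ of the Dirichlet Laplacian. On an annulus observed from inside, this rate is attained in the worst case.
\end{itemize}
\end{claim}

\begin{remark}
In the setting of \cite{CM} one has $t_0=0$ and $L=1$. The minimal time for the source problem is thus $1$, whereas $2$ is the time needed to observe an arbitrary state. In Section~\ref{s:1d} we prove that our observer converges geometrically even for $T=1$. For $q\in H^2\cap H^1_0$, a final low-pass filter makes the convergence geometric in $H^1$ too. For $T>2$ and $\omega\neq0$, we also prove that the observer of \cite{CM} has the exact worst-case rate $n^{-1/4}$ in $H^1$, and is not geometric even in $H^{-1}$.
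\end{remark}

When $R=\lambda(t)\in H^1$ and $\lambda(0)\ne0$, one can differentiate $y$ and solve a Volterra equation to reach an initial state problem \cite{Y,ASTT}, to which the observers of \cite{RTW,H14} apply; see also \cite{H12}. This reduction is lost when $R$ does not separate, and is unstable when $\lambda$ is flat at $t_0$. For general amplitudes, Aalto \cite{A18} combines back-and-forth nudging with a Gauss--Newton step. This requires propagating a sensitivity operator, and convergence to a Tikhonov minimizer is proved for bounded observation operators under exact observability. Boulakia et al.\ \cite{BB} study a sequential estimator for internal measurements, also equivalent to a Tikhonov minimization. Our observer solves two wave equations per cycle, stores no trajectory, and converges to $q$ itself.

Part (iii) rests on a stability estimate which, to our knowledge, is new. The closest result is \cite[Theorem 5.2]{ACT}, which gives logarithmic stability for $\lambda\in H^1$, $\lambda(0)\neq0$ and $T>2L$. Like that result, ours relies on the quantitative unique continuation theorem of Laurent and L\'eautaud \cite{LL}. We remove both assumptions on $\lambda$, with no loss in the rate, by means of a quantitative form of Titchmarsh's convolution theorem.

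Several ingredients are borrowed. Dissipative boundary conditions are used for time reversal in \cite{NK}. The link between back-and-forth observers and least squares appears in \cite{A16}; see also \cite{IMT} for noisy data. Reading a gradient off the difference between two runs of a system is the idea of \cite{SB,LPM}. Our cycle turns out to be a Landweber step for a damped problem, so that (i) follows from classical uniqueness theorems. Reflection at $t=0$ is a standard way to halve the observation time. The compact perturbation argument in (ii) is in the spirit of \cite{PY}, and sources in dual spaces occur in \cite{ASTT,AC}. The main work lies in the two lower bounds for the damped problem, Propositions~\ref{p:coer} and~\ref{p:spec}.

Section~\ref{s:eq} replaces \eqref{plant} by a damped system which carries the same information. Section~\ref{s:obs} introduces the observer and proves the convergence results. Their optimality is the subject of Section~\ref{s:opt}, and Section~\ref{s:1d} returns to the string. Well-posedness is proved in the Appendix.

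\section{An equivalent estimation problem}\label{s:eq}

We write $(\cdot,\cdot)$ and $|\cdot|$ for the scalar product and norm of $L^2(\Omega)$, and we put $Y=L^2(\Sigma_0)$. Let $A=-\Delta$ with Dirichlet conditions. For $s\in\mathbb R$, let $X_s$ be the associated space with norm $|f|_s=|A^{s/2}f|$, so that $X_{-1}=H^{-1}$, $X_1=H^1_0$ and $X_2=H^2\cap H^1_0$. Let $\Pi_\sigma$ be the spectral projection of $A$ on $[0,\sigma^2]$. We equip
$$V=\{\varphi\in H^1(\Omega):\ \varphi=0\text{ a.e. on }\Gamma\setminus\Gamma_0\}$$
with the $H^1$ norm. Then $L^2(\Omega)$ is dense in $V'$. The restriction of $f\in V'$ to $H^1_0$ is denoted by $f^\circ\in X_{-1}$, and it is used to define $|f|_{-1}$, $|f|_{-2}$ and $\Pi_\sigma f$. The constants $C,c>0$ never depend on $q$, $n$, $\sigma$ or the noise level.

We recall the hidden regularity estimates of \cite[Theorems 2.1 and 2.2]{LLT}. If $z_{tt}-\Delta z=h$ and $z=G$ on $\Gamma$, with compatible data, then
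\begin{equation}\label{hid}
|\dn z|_{L^2((0,T)\times\Gamma)}\le C\big(|z(0)|_{H^1}+|z_t(0)|+|h|_{L^1(0,T;L^2)}+|G|_{H^1((0,T)\times\Gamma)}\big).
\end{equation}
The same holds with data at time $T$. In particular $y\in Y$. For a free wave we put $\|w\|_j=|w(0)|_j+|w_t(0)|_{j-1}$, and we have
\begin{equation}\label{hid2}
|\dn w|_{H^1((-T,T)\times\Gamma)}\le C\|w\|_2 .
\end{equation}

Let $\mathcal F=L^1(0,T;L^2(\Omega))+W^{1,1}(0,T;V')$. A \emph{wave with source $F\in\mathcal F$ and flux $\dn v\in Y$} is a function $v\in C([0,T];V)\cap C^1([0,T];L^2(\Omega))$, with trace in $H^1(0,T;L^2(\Gamma_0))$, such that
\begin{equation}\label{weak}
\frac{d}{dt}(v_t,\varphi)+(\nabla v,\nabla\varphi)=\langle F,\varphi\rangle+\int_{\Gamma_0}\dn v\,\varphi,\qquad\varphi\in V.
\end{equation}
The flux is determined by $v$ and $F$. For $F\in W^{1,1}(0,T;V')$, the integral $\int_0^T\langle F,v_t\rangle$ is defined by integration by parts. By \eqref{hid} and density, the solution $u$ of \eqref{plant} is a wave with source $Rq$ and flux $y$. In this sense we consider the damped system, with gain $\gamma>0$,
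\begin{equation}\label{damp}
\left\{\begin{array}{l}
v_{tt}-\Delta v=F\quad\text{in }(0,T)\times\Omega,\\
v=0\ \text{ on }\Gamma\setminus\Gamma_0,\qquad \dn v+\gamma v_t=g\ \text{ on }\Sigma_0 .
\end{array}\right.
\end{equation}
The next proposition is proved in the Appendix.

\begin{proposition}\label{p:wp}
For $F\in\mathcal F$, $g\in Y$ and initial data in $V\times L^2(\Omega)$, system \eqref{damp} has a unique solution. It depends continuously on the data in the spaces above. For zero initial data,
\begin{equation}\label{expl}
\sqrt{2\gamma}\,|v_t|_Y\le|F|_{L^1(0,T;L^2)}+\sqrt{2/\gamma}\,|g|_Y .
\end{equation}
Any two waves $v,p$, with sources $F_v,F_p$, satisfy
\begin{equation}\label{green}
\Big[(v_t,p_t)+(\nabla v,\nabla p)\Big]_0^T=\int_0^T\!\big(\langle F_v,p_t\rangle+\langle F_p,v_t\rangle\big)+(\dn v,p_t)_Y+(\dn p,v_t)_Y .
\end{equation}
\end{proposition}

The space $Q$ in which we estimate the source will be
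$$Q=X_r\ \text{ with } r\ge0,\qquad\text{or}\qquad Q=V'\ \text{ if }R\in C^3([0,T]\times\overline\Omega).$$
For $f\in Q$, let $v[f]$ solve \eqref{damp} with $F=Rf$, $g=0$ and zero initial data. Put
$$\Psi f=\sqrt{2\gamma}\;v[f]_t\big|_{\Sigma_0}.$$
Then $\Psi:Q\to Y$ is bounded. We define $Mg\in Y$ by the same formula, for the solution with $F=0$ and boundary datum $g$. By \eqref{expl}, $\|M\|\le\sqrt{2/\gamma}$. The outputs $y$ and $\Psi q$ are related as follows.

\begin{proposition}\label{p:eq}
Let $q\in L^2(\Omega)$ and $v=v[q]$. Then $\Psi q=-My$, and $\Psi q=0$ if and only if $y=0$. Moreover, for $G\in C_c^\infty([0,T)\times\Gamma_0)$,
\begin{equation}\label{comp}
|(y,G_t)_Y|\le C|G|_{H^1}|\Psi q|_Y,\qquad |v_t-u_t|_{L^2((0,T)\times\Omega)}\le C|\Psi q|_Y .
\end{equation}
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{p:eq}.}
Since $u_t=0$ on $\Sigma_0$, the function $u$ solves \eqref{damp} with $F=Rq$ and $g=y$. Hence $0=\Psi q+My$.

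Let $h\in C_c^\infty((0,T)\times\Omega)$. Let $z$ be the smooth solution of $z_{tt}-\Delta z=h$, $z=G$ on $\Gamma$, with zero data at time $T$. The wave $v-u$ has zero source, zero initial data and flux $-\gamma v_t-y$. So \eqref{green} gives
\begin{equation}\label{compid}
(y,G_t)_Y-\int_0^T(h,v_t-u_t)=(v_t,\dn z-\gamma G_t)_Y .
\end{equation}
Taking first $h=0$, then $G=0$, and using \eqref{hid}, we get \eqref{comp}. The functions $G_t$ are dense in $Y$, so $\Psi q=0$ implies $y=0$.\cqfd

\section{Observer design}\label{s:obs}

We are given $y^\delta\in Y$ with $|y^\delta-y|_Y\le\delta$. Exact data correspond to $\delta=0$. Start from $\hat q_0=0$. Given $\hat q_n\in Q$, one cycle consists of the forward observer
\begin{equation}\label{fw}
\left\{\begin{array}{l}
a_{tt}-\Delta a=R\hat q_n\quad\text{in }(0,T)\times\Omega,\\
a=0\ \text{ on }\Gamma\setminus\Gamma_0,\qquad\dn a+\gamma a_t=y^\delta\ \text{ on }\Sigma_0,\\
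a(0)=a_t(0)=0,
\end{array}\right.
\end{equation}
the backward observer
\begin{equation}\label{bw}
\left\{\begin{array}{l}
b_{tt}-\Delta b=R\hat q_n\quad\text{in }(0,T)\times\Omega,\\
b=0\ \text{ on }\Gamma\setminus\Gamma_0,\qquad\dn b-\gamma b_t=y^\delta\ \text{ on }\Sigma_0,\\
b(T)=a(T),\quad b_t(T)=a_t(T),
\end{array}\right.
\end{equation}
and the update
\begin{equation}\label{upd}
\hat q_{n+1}=\hat q_n+\mu Jm_n,\qquad m_n=\int_0^TR\,b_t\,dt-\int_0^TR\,a_t\,dt .
\end{equation}
Each integral is accumulated during the corresponding sweep. If $Q=X_r$, we take $J=A^{-r}$. If $Q=V'$, we take for $J$ the weak form of $I-\Delta$, that is, $\langle Jm,\varphi\rangle=(m,\varphi)_{H^1}$. In both cases $(Jm,f)_Q=\langle f,m\rangle$.

The gain $\gamma>0$ is arbitrary. The gain $\mu>0$ is fixed so that
$$\mu\|\Psi\|_{Q\to Y}^2\le1 .$$
For $Q=L^2(\Omega)$, by \eqref{expl}, it suffices that $\mu\,|R|^2_{L^1(0,T;L^\infty)}\le1$, whatever $\Omega$, $\Gamma_0$ and $\gamma$ are.

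\subsection{Well-posedness and error equation}

\begin{proposition}\label{p:err}
The scheme \eqref{fw}--\eqref{upd} defines a sequence in $Q$. Put $E=I-\mu\Psi^*\Psi$. For $q\in Q\cap L^2(\Omega)$,
\begin{equation}\label{err}
\hat q_n-q=-E^nq-\mu\sum_{j=0}^{n-1}E^j\Psi^*M(y^\delta-y).
\end{equation}
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{p:err}.}
Proposition~\ref{p:wp} applies to \eqref{fw} and, after reversing time, to \eqref{bw}. The wave $p=b-a$ has zero source, zero data at time $T$, and flux $\gamma p_t+2\gamma a_t$. We have $m_n\in L^2(\Omega)$. If $R$ is $C^3$, then
$$m_n=-R(0)p(0)-\int_0^TR_tp\,dt\in V.$$
Thus $Jm_n\in Q$.

Let $f\in Q$ and apply \eqref{green} to $v=v[f]$ and $p$. The left side vanishes and the terms $\gamma(v_t,p_t)_Y$ cancel. There remains
$$\langle f,m_n\rangle=-2\gamma(a_t,v_t)_Y=-(\Psi\hat q_n+My^\delta,\Psi f)_Y .$$
Since $My=-\Psi q$, this means that $Jm_n=-\Psi^*\big(\Psi(\hat q_n-q)+M(y^\delta-y)\big)$. Formula \eqref{err} follows by induction.\cqfd

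We have $0\le E\le I$. On $[0,1]$, $\sqrt x(1-x)^n\le n^{-1/2}$ and $1-(1-x)^n\le\sqrt{nx}$. The spectral theorem then gives the usual bounds for the Landweber iteration (see \cite{EHN}):
\begin{equation}\label{landw}
\|\Psi E^n\|\le(\mu n)^{-1/2},\qquad\Big\|\mu\sum_{j=0}^{n-1}E^j\Psi^*\Big\|\le(\mu n)^{1/2}.
\end{equation}

\subsection{Asymptotic analysis}

The following three theorems contain the convergence statements of Claim~\ref{claim}.

\begin{theorem}\label{t:conv}
Let $R\in L^1(0,T;L^\infty(\Omega))$, $Q=X_r$ with $r\ge0$, $q\in Q$ and $\delta=0$. Then $\hat q_n$ converges in $Q$ to the source of least $Q$-norm with output $y$. If \eqref{plant} is identifiable, the limit is $q$.

Let $R=\lambda(t)$ be nonzero in $L^1(0,T)$, and let $t_0=\min\operatorname{supp}\lambda$. Then \eqref{plant} is identifiable if and only if $T\ge t_0+L$. Whether or not this holds, the limit for $r=0$ is $q\,\mathbf 1_{\{d<T-t_0\}}$.
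\end{theorem}

\begin{theorem}\label{t:geo}
Let $R\in C^3([0,T]\times\overline\Omega)$, with $R(0,\cdot)$ nowhere zero on $\overline\Omega$. Assume that {\rm(O)} holds and that \eqref{plant} is identifiable. Take $Q=V'$. There are $\rho\in(0,1)$ and $C>0$ such that, for all $q\in L^2(\Omega)$ and all $n$,
\begin{equation}\label{geo}
|\hat q_n-q|_{V'}\le\rho^n|q|_{V'}+C\delta .
\end{equation}
If $0\le r<s$, $|q|_s\le1$ and $\sigma=(\rho^n+\delta)^{-1/(s+1)}$, then
\begin{equation}\label{geo2}
|\Pi_\sigma\hat q_n-q|_r\le C_{r,s}(\rho^n+\delta)^{\frac{s-r}{s+1}} .
\end{equation}
\end{theorem}

\begin{theorem}\label{t:log}
Let $R=\lambda(t)$ be nonzero in $L^1(0,T)$ and let $T>t_0+L$. Take $Q=X_r$, with $0\le r<s$. For $q\in X_s$ and $n\ge2$,
\begin{equation}\label{log}
|\hat q_n-q|_r\le\frac{C|q|_s}{(\log n)^{s-r}}+C\sqrt n\,\delta .
\end{equation}
In particular, if $|q|_s\le1$, $0<\delta\le1/2$ and $n=\lceil1/\delta\rceil$, the error is at most $C|\log\delta|^{r-s}$.
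\end{theorem}

\begin{remark}
Taking $y^\delta=0$ in Theorem~\ref{t:log} gives the stability estimate announced in the introduction: if $|q|_s\le1$ and $|y|_Y\le\delta\le1/2$, then $|q|_r\le C|\log\delta|^{r-s}$.

In Theorem~\ref{t:geo}, identifiability follows from {\rm(O)} when $R=\lambda(t)$, by the second paragraph of the next proof. For general $R$ as in that theorem, both assumptions hold for instance if $x_0\notin\overline\Omega$, $\Gamma_0\supset\{x\in\Gamma:(x-x_0)\cdot\nu\ge0\}$ and $T>\max_{\overline\Omega}|x-x_0|$; see \cite{Li} and \cite[Theorem 1]{HIY}.
\end{remark}

\noindent\textbf{Proof of Theorem \ref{t:conv}.}
By the spectral theorem, $E^n$ converges strongly to the orthogonal projection on $\ker\Psi$. By Proposition~\ref{p:eq}, this kernel consists of the sources with zero output. The first part follows from \eqref{err}.

Let $R=\lambda(t)$, $S=T-t_0$ and $w(t)=A^{-1/2}\sin(t\sqrt A)q$. Duhamel's formula gives
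\begin{equation}\label{duh}
y(t)=\int_0^t\lambda(t-\tau)\,\dn w(\tau)\,d\tau .
\end{equation}
Apply Titchmarsh's convolution theorem to the scalar products of \eqref{duh} with elements of $L^2(\Gamma_0)$. It shows that $y=0$ if and only if $\dn w=0$ on $(0,S)\times\Gamma_0$. Since $w$ is odd, this is equivalent to $\dn w=0$ on $(-S,S)\times\Gamma_0$.

By the global Holmgren--John theorem (see \cite{KKL}), a free wave with this property vanishes on $\{d(x)<S-|t|\}$. Hence $q=w_t(0)=0$ on $\{d<S\}$. The converse follows from finite speed of propagation. Thus $y=0$ exactly when $q=0$ on $\{d<S\}$, which identifies the limit for $r=0$.

If $S<L$, the set $\{d\ge S\}$ has positive measure. If $S\ge L$, it is contained in a level set of $d$. That set has measure zero, because $|\nabla d|=1$ almost everywhere.\cqfd

\subsection{The geometric rate}

Theorem~\ref{t:geo} is a consequence of the following lower bound.

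\begin{proposition}\label{p:coer}
Under the assumptions of Theorem~\ref{t:geo},
\begin{equation}\label{coer}
|f|_{V'}\le C|\Psi f|_Y,\qquad f\in V'.
\end{equation}
\end{proposition}

\noindent\textbf{Proof of Theorem \ref{t:geo}.}
By \eqref{coer}, $\|E\|\le\rho$ for some $\rho\in(0,1)$. So \eqref{err} gives \eqref{geo}. Estimate \eqref{geo2} then follows from
$|\Pi_\sigma\hat q_n-q|_r\le\sigma^{r+1}|\hat q_n-q|_{-1}+\sigma^{r-s}|q|_s$.\cqfd

Inequality \eqref{comp} only controls $y$ in a weak norm, so we first put (O) in a matching form. The time cutoff is used as in \cite{EZ}. Fix $T''\in(T',T)$. For a free wave $w$ of finite energy, set
$$[w]=\sup\Big\{\Big|\iint\dn w\,G_t\Big|:\ G\in C_c^\infty((-T'',T'')\times\Gamma_0),\ |G|_{H^1}\le1\Big\}.$$

\begin{lemma}\label{l:obs}
Under {\rm(O)}, $\|w\|_1\le C([w]+\|w\|_0)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:obs}.}
Choose nonnegative functions $\eta\in C_c^\infty(-T'',T'')$ and $\chi\in C_c^\infty(\Gamma_0)$, equal to $1$ on $[-T',T']$ and on $K$ respectively. The free wave $W=-A^{-1}w_t$ satisfies $W_t=w$ and $\|W\|_{j+1}=\|w\|_j$. By \eqref{hid2}, $G=\eta\chi\,\dn W$ satisfies $|G|_{H^1}\le C\|w\|_1$. By density it may be used as a test function in $[w]$. Using \eqref{hid} for $w$ and $W$, we find
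$$\iint\eta\chi|\dn w|^2=\iint\dn w\,G_t-\iint\eta'\chi\,\dn w\,\dn W\le C\|w\|_1\big([w]+\|w\|_0\big).$$
By (O), the left side is at least $c\|w\|_1^2$.\cqfd

\noindent\textbf{Proof of Proposition \ref{p:coer}.}
Let $\Psi_1$ be the operator $\Psi$ for the amplitude $R\equiv1$. Steps 1 and 2 concern this amplitude.

\medskip
\noindent\underline{Step 1: the $H^{-1}$ norm.}
Let $q\in L^2(\Omega)$ and $w=\cos(t\sqrt A)A^{-1}q$, so that $u=A^{-1}q-w$. Write $z[G]$ for the function $z$ of \eqref{compid} when $h=0$. If $G(0)=0$, the stationary term $\dn A^{-1}q$ is orthogonal to $G_t$. Then \eqref{compid} becomes
\begin{equation}\label{id1}
-\sqrt{2\gamma}\,(\dn w,G_t)_Y=(\Psi_1q,\dn z[G]-\gamma G_t)_Y .
\end{equation}
By density, \eqref{id1} also holds for $q\in V'$, with $w=\cos(t\sqrt A)A^{-1}q^\circ$.

Since $w$ is even in time, only the odd part of $G$ contributes to $[w]$. Hence $[w]\le C|\Psi_1q|_Y$, and Lemma~\ref{l:obs} gives
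\begin{equation}\label{st1}
|q|_{-1}\le C\big(|\Psi_1q|_Y+|q|_{-2}\big).
\end{equation}

\noindent\underline{Step 2: the $V'$ norm.}
Let $q\in L^2(\Omega)$, $v=v[q]$ and
$$B=|v_t|_{L^2((0,T)\times\Omega)}+|\Psi_1q|_Y.$$
We have $|u_t(t)|\le|q|_{-1}$, so \eqref{comp} gives $B\le C(|q|_{-1}+|\Psi_1q|_Y)$. Since $v(0)=0$, the norms of $v$ in $L^2((0,T)\times\Omega)$ and in $Y$ are at most $CB$.

Fix $\theta\in C_c^\infty(0,T)$ with $\theta\ge0$ and $\int\theta=1$. The energy identity \eqref{energy} of the Appendix reads here
$$|\nabla v(t)|^2+|v_t(t)|^2+2\gamma\int_0^t\!\int_{\Gamma_0}|v_t|^2=2(q,v(t)).$$
Testing \eqref{weak} with $\theta v$ gives
$$\int_0^T\Big(\theta|\nabla v|^2-\theta|v_t|^2-\theta'(v_t,v)+\gamma\theta\int_{\Gamma_0}v_tv\Big)=\int_0^T\theta\,(q,v).$$
Put $D=\int\theta|\nabla v|^2$. The first identity says that $2\int\theta(q,v)=D+O(B^2)$. The second says that $\int\theta(q,v)=D+O(B^2)$. Hence $D\le CB^2$.

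Multiplying \eqref{weak} by $\theta$ and integrating in time, we now get $|(q,\varphi)|\le CB|\varphi|_V$ for all $\varphi\in V$. Together with \eqref{st1} and density, this yields
\begin{equation}\label{st2}
|q|_{V'}\le C\big(|\Psi_1q|_Y+|q|_{-2}\big),\qquad q\in V'.
\end{equation}

\noindent\underline{Step 3: general amplitudes.}
Put $R_0=R(0,\cdot)$. Multiplication by $R_0$ is an isomorphism of $V'$. For $f\in V'$, let $\zeta$ solve \eqref{damp} with $F=R_tf\in C^1([0,T];V')$, $g=0$ and zero initial data. Then $\int_0^t\zeta$ solves the same problem with $F=(R-R_0)f$. Therefore
\begin{equation}\label{split}
\Psi f=\Psi_1(R_0f)+\sqrt{2\gamma}\,\zeta|_{\Sigma_0}.
\end{equation}
The map $f\mapsto\zeta$ is bounded from $V'$ to $H^1((0,T)\times\Omega)$, so $f\mapsto\zeta|_{\Sigma_0}\in Y$ is compact. The map $f\mapsto(R_0f)^\circ\in X_{-2}$ is compact too. By \eqref{st2},
$$|f|_{V'}\le C\big(|\Psi f|_Y+|\zeta|_Y+|R_0f|_{-2}\big).$$
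Hence a sequence with $|f_j|_{V'}=1$ and $\Psi f_j\to0$ has a convergent subsequence. It remains to show that $\Psi$ is injective on $V'$.

\medskip
\noindent\underline{Step 4: injectivity.}
Let $f\in V'$ satisfy $\Psi f=0$. We first prove that $f^\circ\in L^2(\Omega)$. Put $q=R_0f$ and $w=\cos(t\sqrt A)A^{-1}q^\circ$. By \eqref{split}, $\Psi_1q$ belongs to $H^1(0,T;L^2(\Gamma_0))$ and vanishes at $t=0$.

Let $H\in C_c^\infty((-T,T)\times\Gamma_0)$ be even in time. Apply \eqref{id1} with $G=H_t$, and note that $z[H_t]=\partial_tz[H]$. An integration by parts in time gives
$$\sqrt{2\gamma}\,(\dn w,H_{tt})_Y=(\partial_t\Psi_1q,\dn z[H]-\gamma H_t)_Y .$$
Thus $|\iint\dn w\,H_{tt}|\le C_f|H|_{H^1}$. This extends to all $H$, since the odd part contributes nothing.

Let $\kappa_\varepsilon$ be an even mollifier of mass one supported in $(-\varepsilon,\varepsilon)$, with $\varepsilon<T-T''$. The smooth free wave $w^\varepsilon=\partial_t(\kappa_\varepsilon*w)$ satisfies $[w^\varepsilon]\le C_f$, by the last inequality with $H=\kappa_\varepsilon*G$. Its initial data are $(0,-\widehat{\kappa_\varepsilon}(\sqrt A)q^\circ)$, where $\widehat{\kappa_\varepsilon}$ is the Fourier transform. Lemma~\ref{l:obs} gives
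$$|\widehat{\kappa_\varepsilon}(\sqrt A)q^\circ|\le C(C_f+|q|_{-1}).$$
Letting $\varepsilon\to0$, we obtain $q^\circ\in L^2(\Omega)$, and so $f^\circ\in L^2(\Omega)$.

Since $\Psi f=0$, the trace of $v[f]$ vanishes. Hence $v[f]$ is the solution $u$ of \eqref{plant} for the source $f^\circ$. Let $y$ be its output. Comparing the two formulations \eqref{weak}, we find
$$\langle R(t)(f-f^\circ),\varphi\rangle=\int_{\Gamma_0}y(t)\varphi,\qquad\varphi\in V,$$
where $f^\circ$ is now regarded as an element of $L^2(\Omega)\subset V'$. By \eqref{hid} applied to $u_t$, we have $y\in H^1(0,T;L^2(\Gamma_0))$ and $y(0)=0$. Taking $t=0$ gives $f=f^\circ$, and then $y=0$. By identifiability, $f=0$.\cqfd

\subsection{The logarithmic rate}

Theorem~\ref{t:log} is a consequence of the following low-frequency estimate.

\begin{proposition}\label{p:spec}
Under the assumptions of Theorem~\ref{t:log}, for $q\in L^2(\Omega)$ and $\sigma\ge1$,
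\begin{equation}\label{spec}
|\Pi_\sigma q|\le Ce^{C\sigma}|\Psi q|_Y+Ce^{-c\sigma}|q| .
\end{equation}
\end{proposition}

\noindent\textbf{Proof of Theorem \ref{t:log}.}
Put $e_n=E^nq$. Since $E$ is self-adjoint in $X_r$,
$$|e_n|_r^2=(e_{2n},q)_{X_r}\le\sigma^r|\Pi_\sigma e_{2n}|\,|q|_r+\sigma^{r-s}|e_{2n}|_r|q|_s .$$
We have $|e_{2n}|_r\le|e_n|_r$ and, by \eqref{landw}, $|\Psi e_{2n}|_Y\le(\mu n)^{-1/2}|e_n|_r$. Applying \eqref{spec} to $e_{2n}$, we obtain
$$|e_n|_r\le C\sigma^r\big(e^{C\sigma}n^{-1/2}+e^{-c\sigma}\big)|q|_r+\sigma^{r-s}|q|_s .$$
Take $\sigma=1+(\log n)/(4C)$. The first term is then bounded by a negative power of $n$. The noise term in \eqref{err} is bounded by means of \eqref{landw}.\cqfd

For a general $\lambda$, the deconvolution of \eqref{duh} can be severely ill-posed, and so can unique continuation. Composing two logarithmic estimates would give a double logarithm. To avoid this, we estimate a Gaussian average in time. It comes with an exponentially small remainder, and the average of a free wave is again a free wave.

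\begin{lemma}\label{l:titch}
Let $\lambda\in L^1(0,T)$ be nonzero, let $0<T'<S=T-t_0$, and put
$$\alpha=\frac{S-T'}{3},\qquad\varphi_\sigma(t)=\Big(\frac{\sigma}{4\pi\alpha}\Big)^{1/2}e^{-\sigma t^2/(4\alpha)}.$$
Let $\mathcal H$ be a Hilbert space. For $f\in L^2(0,T;\mathcal H)$ and $\sigma\ge1$, with $\lambda$ and $f$ extended by zero,
$$\sup_{|t|\le T'}|\varphi_\sigma*f(t)|_{\mathcal H}\le Ce^{-\alpha\sigma/2}\Big(e^{2T\sigma}|\lambda*f|_{L^2(0,T;\mathcal H)}+|f|_{L^2(0,T;\mathcal H)}\Big),$$
where $C$ depends only on $\lambda$, $T$ and $T'$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:titch}.}
We may assume that $\sigma$ is large and that $f\ne0$. Let $B$ be the quantity in parentheses, and write $\tilde f(z)=\int e^{-zt}f(t)\,dt$. We use the classical asymptotics of the Laplace transform of a compactly supported function \cite[Sections 16.1 and 16.3]{Ho}:
\begin{equation}\label{ind}
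\sigma^{-1}\log|\tilde\lambda(\sigma z)|\longrightarrow-t_0\Rea z\quad\text{in }L^1_{\rm loc}(\{\Rea z>0\}),\quad\text{as }\sigma\to\infty .
\end{equation}
Splitting the Laplace integral of $\lambda*f$ at $t=T$ gives
$$|\tilde\lambda(\sigma z)|\,|\tilde f(\sigma z)|_{\mathcal H}\le CB\,e^{-T\sigma\Rea z},\qquad0\le\Rea z\le2 .$$

Define $\Theta>0$ by $\alpha\Theta^2=T'+2\alpha$. The function $z\mapsto\log|\tilde f(\sigma z)|_{\mathcal H}$ is subharmonic. We bound it by its means on the discs of radius $1/2$ centred on the segment $1+i[-\Theta,\Theta]$. On each disc the mean of $\Rea z$ is $1$. So the last inequality and \eqref{ind} give
$$\log|\tilde f(\sigma+i\tau)|_{\mathcal H}\le\log(CB)-T\sigma+t_0\sigma+o(\sigma),\qquad|\tau|\le\Theta\sigma .$$
The term $o(\sigma)$ is independent of $f$ and $\tau$, and it is at most $\alpha\sigma$ for large $\sigma$. For all other $\tau$ we use the trivial bound $|\tilde f(\sigma+i\tau)|_{\mathcal H}\le CB$.

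Since $\tilde\varphi_\sigma(z)=e^{\alpha z^2/\sigma}$, inversion on the line $\Rea z=\sigma$ gives, for $|t|\le T'$,
\begin{align*}
|\varphi_\sigma*f(t)|_{\mathcal H}&\le\frac{e^{(T'+\alpha)\sigma}}{2\pi}\int_{\mathbb R}e^{-\alpha\tau^2/\sigma}|\tilde f(\sigma+i\tau)|_{\mathcal H}\,d\tau\\
&\le CB\sqrt\sigma\,e^{(T'+\alpha)\sigma}\big(e^{(\alpha-S)\sigma}+e^{-\alpha\Theta^2\sigma}\big)=2CB\sqrt\sigma\,e^{-\alpha\sigma}.
\end{align*}
This proves the lemma.\cqfd

\noindent\textbf{Proof of Proposition \ref{p:spec}.}
It suffices to treat large $\sigma$. Choose $T'\in(L,T-t_0)$. By compactness there is an open set $\Gamma'$, with closure in $\Gamma_0$, such that the maximal path distance from a point of $\overline\Omega$ to $\Gamma'$ is less than $T'$. Let $\chi\in C_c^\infty(\Gamma_0)$ equal $1$ on $\Gamma'$.

\medskip
\noindent\underline{Step 1: deconvolution.}
Let $\mathcal H=H^{-1}(\Gamma)$. For $\psi\in C_c^\infty((0,T)\times\Gamma)$, take $G=-\chi\int_t^T\psi$ in \eqref{comp}. We obtain
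$$|\chi y|_{L^2(0,T;\mathcal H)}\le C|\Psi q|_Y .$$
Let $w$ be the odd free wave of \eqref{duh}, and put $f=\mathbf 1_{(0,T)}\chi\,\dn w$. Then $\lambda*f=\chi y$ on $(0,T)$, and
$$\chi\,\dn w(t)=f(t)-f(-t)+\mathbf 1_{\{|t|>T\}}\chi\,\dn w(t).$$
By \eqref{hid} and conservation of energy, the $L^2$ norm of $\dn w$ on any time interval of length one is at most $C|q|$. So the convolution of the last term with $\varphi_\sigma$ is $O(e^{-c\sigma}|q|)$ for $|t|\le T'$. Lemma~\ref{l:titch} handles the first two terms, because $\varphi_\sigma$ is even. Hence $w_\sigma=\varphi_\sigma*w$ satisfies
$$\sup_{|t|\le T'}|\chi\,\dn w_\sigma(t)|_{H^{-1}(\Gamma)}\le Ce^{C\sigma}|\Psi q|_Y+Ce^{-c\sigma}|q| .$$

Now $w_\sigma$ is the free wave with data $(0,q_\sigma)$, where $q_\sigma=e^{-\alpha A/\sigma}q$. By the trace theorem,
$$|\chi\,\dn w_\sigma(t)|_{H^1(\Gamma)}\le C|w_\sigma(t)|_3\le C|q_\sigma|_2\le C\sigma|q| .$$
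We use $|\cdot|_{L^2(\Gamma)}\le e^{c\sigma/2}|\cdot|_{H^{-1}(\Gamma)}+e^{-c\sigma/2}|\cdot|_{H^1(\Gamma)}$. For some $c_1>0$, it gives
\begin{equation}\label{ws}
|\dn w_\sigma|_{L^2((-T',T')\times\Gamma')}\le Ce^{C\sigma}|\Psi q|_Y+Ce^{-c_1\sigma}|q| .
\end{equation}

\noindent\underline{Step 2: unique continuation.}
The length of $(-T',T')$ exceeds twice the maximal distance to $\Gamma'$. By \cite[Theorem 1.1]{LL}, there are then $C_0,C_1,\tau_0>0$ such that every free wave $W$ of finite energy satisfies
$$\|W\|_0\le C_0e^{C_1\tau}|\dn W|_{L^2((-T',T')\times\Gamma')}+\frac{C_0}{\tau}\|W\|_1,\qquad\tau\ge\tau_0 .$$
We apply this to $W=w_\sigma$ with $\tau=c_1\sigma/(2C_1)$. Here $\|W\|_0=|q_\sigma|_{-1}$. Splitting the spectrum of $\sqrt A$ at $\tau/(2C_0)$ gives
$$\|W\|_1=|q_\sigma|\le\frac{\tau}{2C_0}|q_\sigma|_{-1}+e^{-\alpha\tau^2/(4C_0^2\sigma)}|q| .$$
The first term is absorbed by the left side. With \eqref{ws} we obtain, for some $c_2>0$,
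$$|q_\sigma|_{-1}\le Ce^{C\sigma}|\Psi q|_Y+Ce^{-c_2\sigma}|q| .$$
Finally $|\Pi_{\varepsilon\sigma}q|\le\varepsilon\sigma e^{\alpha\varepsilon^2\sigma}|q_\sigma|_{-1}$. Choosing $\alpha\varepsilon^2=c_2/2$ and renaming $\varepsilon\sigma$ as $\sigma$ gives \eqref{spec}.\cqfd

\section{Optimality of the rates}\label{s:opt}

By the \emph{worst error} of a reconstruction method we mean the supremum of its error in $X_r$ over all $q$ and $y^\delta$ with $|q|_s\le1$ and $|y^\delta-y|_Y\le\delta$.

\begin{proposition}\label{p:opt}
Let $0\le r<s$.
\begin{itemize}
\item[(i)] Let $R\in C^3([0,T]\times\overline\Omega)$. For small $\delta>0$, every method has worst error at least $c\,\delta^{(s-r)/(s+1)}$.
\item[(ii)] Let $\Omega=\{1/4<|x|<1\}\subset\mathbb R^2$, $\Gamma_0=\{|x|=1/4\}$, $T>0$ and $R=\lambda(t)\in L^1(0,T)$. For small $\delta>0$, every method has worst error at least $c|\log\delta|^{r-s}$. For $\delta=0$, $Q=X_r$ and $n\ge2$, the worst error of $\hat q_n$ is at least $c(\log n)^{r-s}$.
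\end{itemize}
\end{proposition}

Thus \eqref{geo2} reaches the best possible order in $\delta$ after $O(|\log\delta|)$ cycles, and the logarithmic rates of Theorem~\ref{t:log} cannot be improved in general. Part (ii) uses the familiar whispering gallery modes; see \cite{Le} for general lower bounds of this type.

\medskip
\noindent\textbf{Proof of Proposition \ref{p:opt}.}
If $|q|_s=1$ and $|y|_Y\le\delta$, both $q$ and $-q$ are compatible with $y^\delta=0$. Every method then has worst error at least $|q|_r$.

(i) Fix a nonzero $\psi\in C_c^\infty(\Omega)$ and let $q=\psi\cos(kx_1)$. For each $j\ge-1$, $|q|_j\asymp k^j$ as $k\to\infty$. An integration by parts in Duhamel's formula gives
$$u(t)=A^{-1}(R(t)q)-\cos(t\sqrt A)A^{-1}(R(0)q)-\int_0^t\cos((t-\tau)\sqrt A)A^{-1}(R_t(\tau)q)\,d\tau .$$
The normal derivative of each term has norm at most $C|q|_{-1}$ in $Y$. For the first term this follows from elliptic regularity, since it is harmonic in a fixed neighbourhood of $\Gamma$. For the others it follows from \eqref{hid}. So $q/|q|_s$ has an output of norm at most $Ck^{-s-1}$, and its $X_r$ norm is at least $ck^{r-s}$. We take $k=(C/\delta)^{1/(s+1)}$.

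(ii) Let $q_m=\phi(|x|)\cos(m\vartheta)$ be the first Dirichlet eigenfunction with angular number $m$, with $|q_m|=1$ and $\phi\ge0$. Let $k_m^2$ be its eigenvalue. The Rayleigh quotient gives $k_m\ge m$. A fixed radial test function supported in $(3/4,1)$ gives $k_m\le3m/2$ for large $m$. In the variable $\xi=\log(4|x|)$,
$$\phi_{\xi\xi}=(m^2-k_m^2|x|^2)\phi\ge\frac{m^2}{4}\phi,\qquad0\le\xi\le\log2 .$$
Hence $\phi\ge\frac2m\sinh(m\xi/2)\,\phi_\xi|_{\xi=0}$ on this interval. The normalization forces $\phi_\xi|_{\xi=0}\le Ce^{-cm}$. By \eqref{duh}, the output of $q_m$ has norm at most $Ce^{-cm}$. The choice $m=\lceil C'|\log\delta|\rceil$, with $C'$ large, proves the first assertion.

We also have $|\Psi q_m|_Y\le Ce^{-cm}$. Since $(1-x)^n\ge1-nx$ on $[0,1]$,
$$(E^nq_m,q_m)_{X_r}\ge|q_m|_r^2-n\mu|\Psi q_m|_Y^2\ge\tfrac12|q_m|_r^2$$
for $m=\lceil C'\log n\rceil$. Thus $|E^nq_m|_r\ge\frac12k_m^{r-s}|q_m|_s$.\cqfd

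\section{The one-dimensional case}\label{s:1d}

Let $\Omega=(0,1)$ and $\Gamma_0=\{0\}$. Condition (O) requires $T>1$. The geometric rate persists at the critical time.

\begin{theorem}\label{t:1d}
Let $T\ge1$ and $R\in C^3([0,T]\times[0,1])$, with $R(0,\cdot)$ nowhere zero on $[0,1]$. Then the observer with $Q=V'$ satisfies \eqref{geo} and \eqref{geo2}.
\end{theorem}

For $R=\cos(\omega t)$, any $\omega\in\mathbb R$, exact data and $q\in H^2\cap H^1_0$, the filtered estimate thus has an $H^1$ error $O(\rho^{n/3})$. For $T<1$ no method recovers all such sources, since those supported in $(T,1)$ have zero output.

\medskip
\noindent\textbf{Proof of Theorem \ref{t:1d}.}
It suffices to prove \eqref{coer} for $f\in C_c^\infty(0,1)$. Let $v=v[f]$ and $\Phi(x)=\int_0^xf$. Then $|f|_{V'}\le|\Phi|$. We have $(\partial_t-\partial_x)(v_t+v_x)=Rf$ and $v_x(t,0)=\gamma v_t(t,0)$. Integration along characteristics gives, for $0<t<1$,
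$$(1+\gamma)v_t(t,0)=\int_0^tR(t-x,x)f(x)\,dx=R(0,t)\Phi(t)+\int_0^t(R_t-R_x)(t-x,x)\Phi(x)\,dx .$$
This is a Volterra equation of the second kind for $\Phi$, with a bounded kernel. Hence $|\Phi|\le C|\Psi f|_Y$.\cqfd

We now determine the rate of the observer of \cite{CM}, for $R=\cos(\omega t)$ and gains $\gamma_1,\gamma_2>0$. With the upper signs on forward sweeps and the lower signs on backward sweeps, its error equations are
\begin{equation}\label{cm}
\left\{\begin{array}{l}
v^1_t=\pm v^2,\qquad v^2_t=\pm v^1_{xx},\\
v^1(t,0)=\gamma_1(\xi_1+\gamma_2\xi_3),\qquad v^1(t,1)=0,\\
\dot\xi_1=\pm\xi_2-\gamma_2\xi_1,\quad\dot\xi_2=\pm\big(v^1_x(t,0)-\omega^2\xi_1\big),\quad\dot\xi_3=\xi_1 .
\end{array}\right.
\end{equation}
Initially $v^1=-q$, and the other components vanish because $y(0)=\dot y(0)=0$. The error on the source after $n$ cycles is $\epsilon_n(q)=v^1(2nT)$.

The boundary condition gives $v^2(t,0)=\gamma_1\xi_2$ on both sweeps. If $\omega=0$, then $(v^1,v^2,\xi_2)$ solves a closed reversible system, so $\epsilon_n(q)=-q$ for all $n$. That case must therefore be excluded from the theorem of \cite{CM}.

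\begin{theorem}\label{t:cm}
Let $\omega\ne0$, $\gamma_1,\gamma_2>0$ and $T>2$. For $n\ge1$,
$$cn^{-1/4}\le\sup_{|q|_2\le1}|\epsilon_n(q)|_{H^1}\le Cn^{-1/4},\qquad\sup_{|q|_2\le1}|\epsilon_n(q)|_{-1}\ge cn^{-3/4}.$$
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{t:cm}.}
We use complex scalars. On $V\times L^2\times\mathbb C^2$ we take the energy norm of \cite{CM},
$$\|Z\|^2=|v^1_x|^2+|v^2|^2+\gamma_1\omega^2|\xi_1|^2+\gamma_1|\xi_2|^2,\qquad Z=(v^1,v^2,\xi_1,\xi_2).$$
Define $\mathcal AZ=(v^2,v^1_{xx},\xi_2,v^1_x(0)-\omega^2\xi_1)$ on the vectors with $v^1\in H^2\cap V$, $v^2\in V$ and $v^2(0)=\gamma_1\xi_2$. An integration by parts and the Lax--Milgram lemma show that $\mathcal A$ is skew-adjoint. Its resolvent is compact.

Let $P$ be the orthogonal projection on the component $\xi_1$. The two generators in \eqref{cm} are $\pm\mathcal A-\gamma_2P$. One cycle therefore acts as $U^*U$, where $U=e^{T(\mathcal A-\gamma_2P)}$. Put $\mathcal G=I-U^*U$. Then $0\le\mathcal G\le I$ and
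$$(\mathcal GZ,Z)=2\gamma_2\int_0^T\|Pe^{t(\mathcal A-\gamma_2P)}Z\|^2dt\asymp\int_0^T\|Pe^{t\mathcal A}Z\|^2dt .$$
The equivalence follows from Duhamel's formula, used in both directions.

The kernel of $\mathcal A$ is spanned by $(1-x,0,-\omega^{-2},0)$. The other eigenvalues are $ik$, where $k\ne0$ is real and $(k^2-\omega^2)\sin k=\gamma_1k\cos k$. They are simple, with eigenvectors
$$\big(\sin k(1-x),\ ik\sin k(1-x),\ \gamma_1^{-1}\sin k,\ ik\gamma_1^{-1}\sin k\big),$$
and $\sin k\neq0$. Large roots solve $\tan k=\gamma_1k/(k^2-\omega^2)$. So consecutive gaps tend to $\pi$, $|\sin k|\sim\gamma_1/|k|$, and the eigenvector has norm $\sim|k|$. The component $\xi_1$ of a normalized eigenvector thus has modulus $\asymp(1+k^2)^{-1}$.

We use Ingham's inequality in the form of \cite{Har}: for distinct real frequencies with asymptotic gap $\pi$ and for $T>2$, one has $\int_0^T|\sum c_ke^{ikt}|^2dt\asymp\sum|c_k|^2$. It gives
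\begin{equation}\label{gram}
c(I-\mathcal A^2)^{-2}\le\mathcal G\le C(I-\mathcal A^2)^{-2}.
\end{equation}

The square root is operator monotone, so $(I-\mathcal A^2)^{-1}\le C\mathcal G^{1/2}$. By Douglas' range inclusion lemma, every $Z\in D(\mathcal A)$ can be written as $Z=\mathcal G^{1/4}Z'$, with $\|Z'\|\le C(\|Z\|+\|\mathcal AZ\|)$. For $q\in X_2$ this applies to $Z=(q,0,0,0)$, and $\|Z'\|\le C|q|_2$. Since $x^{1/4}(1-x)^n\le n^{-1/4}$ on $[0,1]$, the upper bound follows.

For the lower bounds, fix a nonzero real $\psi\in C_c^\infty(0,1)$. Let $p=\psi\cos(kx)$ and $q=p''$, so that $|q|_j\asymp k^{j+2}$ for $j=1,2,3$ and large $k$. Then $Z=(q,0,0,0)=\mathcal A^2(p,0,0,0)$, and \eqref{gram} gives $(\mathcal GZ,Z)\le Ck^2$. Take $k=C'n^{1/4}$ with $C'$ large. Then
$$-\int_0^1\epsilon_n(q)'\,q'=\big((I-\mathcal G)^nZ,Z\big)\ge|q|_1^2-Cnk^2\ge ck^6 .$$
The left side is at most $|\epsilon_n(q)|_{H^1}|q|_1$. After an integration by parts, it is also at most $|\epsilon_n(q)|_{-1}|q|_3$. Hence $|\epsilon_n(q)|_{H^1}\ge ck^{-1}|q|_2$ and $|\epsilon_n(q)|_{-1}\ge ck^{-3}|q|_2$.\cqfd

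\section{Appendix}

\noindent\textbf{Proof of Proposition \ref{p:wp}.}

\noindent\underline{Step 1: regular data.}
On $V\times L^2(\Omega)$, define $\mathcal B(v^0,v^1)=(v^1,h)$. Its domain consists of the pairs in $V\times V$ for which some $h\in L^2(\Omega)$ satisfies
$$(h,\varphi)=-(\nabla v^0,\nabla\varphi)-\gamma\int_{\Gamma_0}v^1\varphi,\qquad\varphi\in V.$$
The operator $\mathcal B-\frac12I$ is dissipative, and $I-\mathcal B$ is onto by the Lax--Milgram lemma. So $\mathcal B$ generates a strongly continuous semigroup.

Take initial data in $D(\mathcal B)$, $F\in C^\infty([0,T];L^2(\Omega))$ and $g\in C_c^\infty(0,T;L^2(\Gamma_0))$. Define $\phi(t)\in V$ by
$$(\phi,\varphi)_{H^1}+\gamma\int_{\Gamma_0}\phi\varphi=\int_{\Gamma_0}g\varphi,\qquad\varphi\in V.$$
For $Z=(v-\phi,v_t-\phi)$, system \eqref{damp} becomes $\dot Z=\mathcal BZ+(\phi-\phi_t,F+\phi-\phi_t)$. This equation has a classical solution, so we obtain $v\in C^1([0,T];V)\cap C^2([0,T];L^2(\Omega))$. Testing with $v_t$ gives
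\begin{equation}\label{energy}
\frac12\Big[|v_t|^2+|\nabla v|^2\Big]_0^t+\gamma\int_0^t\!\int_{\Gamma_0}|v_t|^2=\int_0^t\langle F,v_t\rangle+\int_0^t\!\int_{\Gamma_0}g\,v_t .
\end{equation}

\noindent\underline{Step 2: general data.}
Let $\Lambda=\sup_t(|v|_V+|v_t|)+|v_t|_Y$. The right side of \eqref{energy} is at most $C\Lambda(|F|_{\mathcal F}+|g|_Y)$, and $|v(t)|\le|v(0)|+T\sup|v_t|$. Hence
$$\Lambda\le C\big(|v(0)|_V+|v_t(0)|+|F|_{\mathcal F}+|g|_Y\big).$$
Regular data are dense. This gives existence, continuous dependence and \eqref{energy} in general. If all the data vanish, the time primitive of a solution is a regular solution with zero data. It vanishes by \eqref{energy}, which proves uniqueness.

Every wave solves \eqref{damp} with $g=\dn v+\gamma v_t$, and so satisfies \eqref{energy}. Polarization gives \eqref{green}.

Finally, take zero initial data. If $g=0$, then \eqref{energy} gives $|v_t(t)|\le\int_0^t|F|$, and then $2\gamma|v_t|_Y^2\le|F|_{L^1(0,T;L^2)}^2$. If $F=0$, it gives $\gamma|v_t|_Y\le|g|_Y$. Estimate \eqref{expl} follows by linearity.\cqfd

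\end{document}
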